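\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\BC}{BC}

\begin{document}

\title{Provable Gains from Interpolation in Streaming Quantile Approximation,
with a Nearly Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantile sketch reads $n$ items from a universe of size $U$ and, with
probability $1-\delta$, estimates the rank of a query to within $\eps n$.
Interpolation makes such sketches much more accurate in experiments, but the
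known analyses do not explain this. The linear compactor sketch of Schiefer et
al.\ is guaranteed to work in space $O((1/\eps)\log^2\log(1/\delta))$, and the
best worst-case sketch in $O(1/\eps)$ words, however regular the data are.
We give a sketch whose guarantee improves with the quality of interpolation.
If the final rank function is within $\eta n$ of a piecewise-linear function
with $k$ pieces, then
\[
O\Big(\min\Big\{\frac1\eps,\;
k\log U+\Big(1+\frac{\eta\log^2U}{\eps^2}\Big)\log\frac1\delta\Big\}\Big)
\]
words suffice, in every input order. We also prove that
$\Omega(\min\{1/\eps,\,k+(\eta/\eps^2)\log(1/\delta)\})$ bits are necessary.
The two bounds agree up to polylogarithmic factors in $nU$ and an additive
$\log(1/\delta)$.
\end{abstract}

\section{Introduction}

For a stream of numbers $x_1,\dots,x_n$, the \emph{rank function} is
$R(q)=|\{i:x_i\le q\}|$. The streaming quantiles problem asks for a small
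summary, built in one pass, from which $R(q)$ can be recovered with additive
error $\eps n$. A randomized summary may fail on each query with probability
$\delta$.

The worst case of this problem is well understood. Greenwald and
Khanna~\cite{gk} gave a deterministic sketch that stores
$O((1/\eps)\log(\eps n))$ items, and Karnin, Lang, and Liberty
(KLL)~\cite{kll} gave a randomized one that stores
$O((1/\eps)\log\log(1/\delta))$ items. There are corresponding lower bounds
for algorithms that only compare items~\cite{cv,kll}. When each item fits in a
machine word, Gupta, Singhal, and Wu~\cite{gsw} showed that $O(1/\eps)$ words
suffice deterministically.

Sketches that interpolate between stored points often do far better in
practice than these bounds suggest. The best known is the
t-digest~\cite{dunning}, which has no worst-case guarantee~\cite{cmrv}.
Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner~\cite{source} added linear
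interpolation to KLL. Their main theorem states that the resulting
\emph{linear compactor sketch} answers a query with probability $1-\delta$ in
space $O((1/\eps)\log^2\log(1/\delta))$. More recently, {\L}ukasiewicz,
T\v{e}tek, and Vesel\'y~\cite{spline} introduced SplineSketch, which uses cubic
splines and has error $O((n/s)\log\alpha)$ with $s$ words on data of aspect
ratio $\alpha$. Both theorems limit the harm that interpolation can do. The
evidence that it helps is experimental.

Offline, the benefit is clear. If $R$ is close to a function with $k$ linear
pieces, one can store the pieces, as learned indexes do~\cite{kraska,pgm}. In a
stream the difficulty is the order of arrival. The first half of the items may
have a very irregular rank function, which becomes smooth only when the second
half fills in the gaps. Order-independent histogram sketches are
known~\cite{ggikms}, but they measure error in the $\ell_1$ or $\ell_2$ norm of
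the \emph{frequency} vector. This does not capture the regularity of $R$. For
$n$ equally spaced items in a much larger universe, $R$ is within $1$ of a
line, yet every histogram with few pieces has $\ell_1$ error $\Omega(n)$.

\subsection{Our contributions.}

We determine, nearly exactly, how much space a good interpolant can save. Let
$U$ be the size of the universe, and let $\Delta_k$ be the smallest uniform
error of a $k$-piece linear approximation to the final rank function. We
describe the \emph{residual sketch}, whose only tuning parameter is its size
$s$. Its error never exceeds $2n/s$. Moreover, for $k=\Theta(s/\log U)$ and
$\delta\ge e^{-\Theta(s)}$, its error on a query is
\begin{equation}\label{eq:mean}
O\Big(\sqrt{\Delta_k\cdot\frac ns}\;\log U\sqrt{\log(1/\delta)}\Big)
\end{equation}
with probability $1-\delta$, in every input order (Theorem~\ref{thm:main}). Up
to logarithmic factors, this is the geometric mean of the offline
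interpolation error and the worst-case streaming error.

In terms of space, this gives the bound in the abstract. It is never worse than
the bounds of~\cite{source,gsw}, and it is polynomially better on regular data.
For example, if $\Delta_k=O(n/k^2)$ at $k\approx\eps^{-2/3}$, then
$\widetilde O(\eps^{-2/3})$ words suffice. Here and below, $\widetilde O$ hides
powers of $\log(U/\delta)$. To our knowledge, no earlier sketch is guaranteed
to use $o(1/\eps)$ space merely because the rank function has a good
interpolant. The worst-case term $1/\eps$ is not ours: we obtain it by running
the sketch of~\cite{gsw} as a safeguard.

The theorem holds with any fixed-dimensional family of functions in place of
lines, such as cubics or the span of a few predicted distribution functions. For
samples from a distribution function on $[0,1]$ with a bounded $d$th
derivative, reordered by an adversary, the same sketch needs only
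$\widetilde O(\eps^{-1/d}+1/(\eps^2n))$ words (Corollary~\ref{cor:samples}).

We then show that the square root in~\eqref{eq:mean} cannot be avoided. On
streams with $\Delta_k\le\eta n$, every one-pass algorithm needs
\[
\Omega\Big(\min\Big\{\frac1\eps,\;k+\frac{\eta}{\eps^2}\log\frac1\delta\Big\}\Big)
\]
bits (Theorem~\ref{thm:lower}). Our space bound is therefore optimal in
$\eps,\delta,k$ and $\eta$ simultaneously, up to a polylogarithmic factor in
$nU$, whenever $\eta\ge\eps^2$ or $\delta\ge U^{-O(k)}$. The case $\delta=0$
shows that randomness is essential. A deterministic sketch needs
$\Omega(1/\eps)$ bits even if $R$ is within $1/2$ of a function with three
linear pieces.

Our results have two limitations. Unlike~\cite{source}, we assume a finite
universe, such as the integers or floating-point numbers of a fixed width.
Also, the gains are asymptotic, and we report no experiments.

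\section{Understanding the dyadic sketch}

Throughout, items and queries lie in a known set $X\subset\mathbb R$ of size
$U\ge2$, and $L=\lceil\log_2U\rceil$. An \emph{interval} is a set of
consecutive points of $X$. A word has $\Theta(\log(nU))$ bits, and we assume
that a bound $\bar n\ge n$ fitting in a word is known. Space means the memory
kept between updates, including random seeds. The stream is fixed independently
of these seeds. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{The dyadic sketch.}

The \emph{dyadic tree} has root $X$. Each interval with more than one point has
two children, which split it as evenly as possible. The leaves are single
points and have depth at most $L$.

Let $c$ be the vector that lists the number of items in each node. Every prefix
of $X$ is a disjoint union of $O(L)$ nodes, so $R(q)=\ip{w}{c}$ for a sparse
vector $w$ depending on $q$. A dyadic sketch~\cite{cm,wang} stores a random
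linear image of $c$ and estimates this inner product from it. By linearity, its
final state does not depend on the input order. Bul\'anek, Kumar, Meka, Nelson,
and Sarl\'os~\cite{bkmns} view this as a factorization of the prefix-sum matrix
and obtain $O((1/\eps)\log^{3/2}U)$ words for constant $\delta$.

\subsection{Analysis of the dyadic sketch.}

We need only a basic estimate for sketches of the type introduced
in~\cite{ams}. A \emph{sign matrix} with $s$ rows has entries $\pm1/\sqrt s$
whose signs are uniform and $2s$-wise independent. If it has
$\mathrm{poly}(U)$ entries, it can be stored in $O(s)$ words as a random
polynomial over a field of characteristic two. The following lemma is standard.

\begin{lemma}\label{lem:jl}
There is an absolute constant $C_0\ge1$ such that, for a sign matrix $A$ with
$s$ rows, fixed vectors $u,v$, and $1\le\lambda\le s/2$,
\[
\Pr\Big[\,|\ip{Au}{Av}-\ip uv|>C_0\sqrt{\lambda/s}\,\|u\|\|v\|\Big]
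\le e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Assume $\|u\|=\|v\|=1$. Then $\ip{Au}{Av}=\sigma^{\top}M\sigma$, where $\sigma$
lists the signs and $M$ has $s$ diagonal blocks $(uv^\top+vu^\top)/(2s)$. This
matrix has trace $\ip uv$, Frobenius norm at most $1/\sqrt s$, and operator
norm at most $1/s$. Let $p$ be the power of two in $(\lambda,2\lambda]$. For
independent signs, the Hanson--Wright inequality (see~\cite[Lemma~5]{kn})
bounds the $L_p$ norm of $\sigma^\top M\sigma-\operatorname{tr}M$ by
$O(\sqrt p\,\|M\|_F+p\|M\|_{\rm op})=O(\sqrt{p/s})$. Since $p$ is even and
$p\le s$, this norm is the same for $2s$-wise independent signs. Apply Markov's
inequality to the $p$th power.
\end{proof}

The error thus scales with the norm of the sketched vector. Node counts are
large even for perfectly regular data, so we will replace them by quantities
that vanish wherever interpolation is exact. To cover irregular data we use the
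following result.

\begin{theorem}[Theorem 1.2 in \cite{gsw}]\label{thm:gsw}
For every $s\ge2$ there is a deterministic one-pass sketch of $O(s)$ words that
answers every rank query with error at most $n/s$.
\end{theorem}

\section{The residual sketch}\label{sec:alg}

Fix a $d$-dimensional vector space $V$ of real functions on $X$ that contains
the constants. The main example is the space of affine functions, with $d=2$.
We regard $X$ and $V$ as part of the algorithm and $d$ as a constant. Let $V_k$
be the set of functions $g$ for which $X$ can be partitioned into at most $k$
intervals, on each of which $g$ agrees with a member of $V$. No continuity is
required. Put
\[
\Delta_k=\min_{g\in V_k}\max_{q\in X}|R(q)-g(q)|.
\]

\paragraph{Interpolation residuals.}
For each node $I$ of the dyadic tree, take a basis of the restriction $V|_I$.
Choose a set $Z_I\subseteq I$ of $\dim V|_I\le d$ points that maximizes the
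absolute determinant of the basis evaluated at these points. This is the
classical choice of Fekete points. For $z\in Z_I$, let $\ell_{I,z}\in V|_I$
equal $1$ at $z$ and $0$ on the rest of $Z_I$. By Cramer's rule and maximality,
$|\ell_{I,z}|\le1$ on $I$. The interpolant of a function $f$ on $I$ is
\[
\Pi_If=\sum_{z\in Z_I}f(z)\,\ell_{I,z}.
\]
The map $\Pi_I$ fixes every member of $V|_I$. For affine $V$, the set $Z_I$
consists of the endpoints of $I$, and $\Pi_If$ is the chord of $f$.

The \emph{residual vector} $Tf$ has one coordinate for each non-root node $I'$
and each $z\in Z_{I'}$. If $I$ is the parent of $I'$, this coordinate is
\[
(Tf)_{I',z}=f(z)-(\Pi_If)(z),
\]
and we say that it \emph{belongs to} $I$. At most $2d$ coordinates belong to
each internal node. For affine $V$, this is a version of the Faber--Schauder
expansion, and $TR$ is closely related to the Haar transform of the frequency
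vector. Sketches of Haar coefficients were developed in~\cite{gkms,cgs}.

On $I'$ we have
$\Pi_{I'}f-\Pi_If=\Pi_{I'}(f-\Pi_If)=\sum_z(Tf)_{I',z}\,\ell_{I',z}$. Summing
along the path from the root to the leaf $\{q\}$, where interpolation is exact,
gives
\begin{equation}\label{eq:expand}
f(q)=(\Pi_Xf)(q)+\ip{w_q}{Tf}.
\end{equation}
Here $(w_q)_{I',z}=\ell_{I',z}(q)$ if $q\in I'$, and the other entries are
zero. So $w_q$ has at most $dL$ nonzero entries, and $\|w_q\|\le\sqrt{dL}$.

\paragraph{Adding points to the sketch.}
Let $h_x(q)=\mathbf 1[x\le q]$, so that $R=\sum_ih_{x_i}$. Let $c_x$ be $Th_x$
with each entry rounded to the nearest multiple of
$\theta=1/(20C_0dL\bar n)$, and let $c=\sum_ic_{x_i}$. The sketch with
parameter $s$ stores:
\begin{itemize}
\item two independent sign matrices $A,A'$ with $s$ rows, and the vectors $Ac$
and $A'c$;
\item the count $n$ and the exact ranks $R(z)$ for $z\in Z_X$, which determine
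$\Pi_XR$;
\item the sketch of Theorem~\ref{thm:gsw}, which we call the \emph{guard}.
\end{itemize}
When $x$ arrives, we add $Ac_x$ and $A'c_x$ to the two vectors and update the
counts and the guard. If $s\ge U$, we instead store all frequencies and answer
exactly, so assume $s<U$.

\paragraph{Answering a query.}
Let $\kappa=\lfloor s/(224C_0^2dL)\rfloor$. If $\kappa=0$, return the guard's
answer. Otherwise, use the first vector to fit a model,
\begin{equation}\label{eq:fit}
\hat g\in\operatorname*{arg\,min}_{g\in V_\kappa}\|Ac-ATg\|,
\end{equation}
breaking ties by a fixed rule. Then use the second vector to estimate what the
model misses:
\begin{equation}\label{eq:estimate}
\widetilde R(q)=(\Pi_XR)(q)+\ip{w_q}{T\hat g}+\ip{A'w_q}{A'c-A'T\hat g}.
\end{equation}
Round $\widetilde R(q)$ to the nearest integer. The answer $\widehat R(q)$ is
the point closest to this integer in $[R_0-n/s,R_0+n/s]$, where $R_0$ is the
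guard's answer.

Fitting a piecewise model to a sketch follows~\cite{ggikms}, and removing a
recovered part before estimating an inner product follows~\cite{ggr}. We solve
\eqref{eq:fit} by trying all partitions, which is slow.
Proposition~\ref{prop:fast} gives a fast variant that uses somewhat more space.

\section{Analysis}

Our main theorem gives one bound that always holds and a second that improves
with the interpolation error.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$, with the following property.
The residual sketch with parameter $s\ge2$ uses $O(s)$ words, and for every
stream and every query $q$:
\begin{enumerate}
\item[(i)] $|\widehat R(q)-R(q)|\le2n/s$ with probability $1$.
\item[(ii)] If $k\ge1$ and $0<\delta\le1/2$ satisfy
$s\ge C(kL+\ln(1/\delta))$, then with probability at least $1-\delta$,
\[
|\widehat R(q)-R(q)|\le CL\sqrt{\frac{n\Delta_k\ln(1/\delta)}{s}}.
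\]
\end{enumerate}
In particular, on streams with $\Delta_k\le\eta n$, error $\eps n$ with
probability $1-\delta$ is achieved in
\[
O\Big(\min\Big\{\frac1\eps,\;
k\log U+\Big(1+\frac{\eta\log^2U}{\eps^2}\Big)\log\frac1\delta\Big\}\Big)
\quad\text{words.}
\]
\end{theorem}

Replacing $\delta$ by $\delta/U$ gives a guarantee for all queries at once. The
proof has two parts. We first show that a good interpolant $g$ makes $T(R-g)$
short. We then show that the error of the sketch is controlled by the shortest
such vector.

\paragraph{Analyzing the residuals.}
For an interval $I$, let $\dist_I(f)=\min_{v\in V}\max_{y\in I}|f(y)-v(y)|$.
Let $\var_I(f)$ be the sum of $|f(y')-f(y)|$ over consecutive points $y,y'$ of
$I$. Since $V$ contains the constants, $\dist_I(f)\le\var_I(f-v)$ for every
$v\in V$.

\begin{lemma}\label{lem:local}
Every coordinate of $Tf$ that belongs to $I$ has absolute value at most
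$(d+1)\dist_I(f)$. Consequently, $Th_x$ has at most $2dL$ nonzero entries, each
of absolute value at most $d$.
\end{lemma}

\begin{proof}
For $v\in V$ we have $f-\Pi_If=(f-v)-\Pi_I(f-v)$ on $I$, and
$|\Pi_I(f-v)|\le d\max_I|f-v|$. This proves the first claim. The function $h_x$
is constant on each node that does not contain $x$, and at most $L$ internal
nodes contain $x$. On these nodes, $\dist_I(h_x)\le1/2$.
\end{proof}

The next lemma is the source of the geometric mean in~\eqref{eq:mean}. On each
level of the tree, the interpolation error bounds the largest residual, and the
variation bounds the sum of the residuals.

\begin{lemma}\label{lem:energy}
Let $\mathcal P$ be a partition of $X$ into at most $k$ intervals, and let $g$
agree with a member of $V$ on each of them. Suppose that $|f-g|\le\Delta$ on
$X$, and that $\sum_{B\in\mathcal P}\var_B(f-v_B)\le W$ for some functions
$v_B\in V$. Then
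\[
\|T(f-g)\|^2\le2d(d+1)^2L\,\Delta\,(k\Delta+W).
\]
\end{lemma}

\begin{proof}
Consider the internal nodes $I$ at one depth. They are disjoint, and each has
$\dist_I(f-g)\le\Delta$. At most $k-1$ of them meet more than one part of
$\mathcal P$. Any other node $I$ lies in some $B\in\mathcal P$, and then
\[
\dist_I(f-g)=\dist_I(f)\le\var_I(f-v_B).
\]
By disjointness, these variations sum to at most $W$. Hence
$\sum_I\dist_I(f-g)^2\le k\Delta^2+\Delta W$. Apply Lemma~\ref{lem:local} to
the at most $2d$ coordinates of each node, and sum over the $L$ depths.
\end{proof}

\begin{lemma}\label{lem:rank}
For every stream and every $k\ge1$, some $g\in V_k$ satisfies
$\|T(R-g)\|^2\le4d(d+1)^2L\,n\Delta_k$.
\end{lemma}

\begin{proof}
Divide $[0,n]$ into $k$ equal parts. As $R$ is monotone, their preimages are
intervals, so $\Delta_k\le n/k$. Now apply Lemma~\ref{lem:energy} with $f=R$, a
function $g$ attaining $\Delta_k$, all $v_B=0$, and $W=n$.
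\end{proof}

\paragraph{Analyzing the estimator.}
The fitted model is nearly as good as the best one. The proof is the usual net
argument for a union of subspaces~\cite{bddw}.

\begin{lemma}\label{lem:fit}
If $\kappa\ge1$, then with probability at least $1-\exp(-s/(32C_0^2))$,
\[
\|c-T\hat g\|\le\sqrt3\,\min_{g\in V_\kappa}\|c-Tg\|.
\]
\end{lemma}

\begin{proof}
There are at most $U^\kappa$ partitions of $X$ into at most $\kappa$ intervals.
For each partition, the vectors $c-Tg$ lie in a subspace of dimension at most
$\kappa d+1$. Choose a $1/4$-net of the unit sphere of each subspace, with at
most $9^{\kappa d+1}$ points. Let $\lambda=s/(16C_0^2)$, which lies in
$[1,s/2]$. The total number of net points is at most
$e^{7d\kappa L}\le e^{\lambda/2}$.

By Lemma~\ref{lem:jl}, with probability at least $1-e^{-\lambda/2}$ every net
point $u$ has $|\|Au\|^2-1|\le1/4$. The largest absolute value of a quadratic
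form on a unit sphere is at most twice its largest absolute value on a
$1/4$-net. So $\frac12\|u\|^2\le\|Au\|^2\le\frac32\|u\|^2$ on all of the
subspaces. For every $g\in V_\kappa$, it follows that
\[
\|c-T\hat g\|^2\le2\|A(c-T\hat g)\|^2\le2\|A(c-Tg)\|^2\le3\|c-Tg\|^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:oracle}
There is a constant $C_1$, depending only on $d$, such that the following
holds. If $k\ge1$, $0<\delta\le1/2$ and $s\ge C_1(kL+\ln(1/\delta))$, then for
each $q$, with probability at least $1-\delta$,
\[
|\widehat R(q)-R(q)|\le
C_1\sqrt{\frac{L\ln(1/\delta)}s}\;\min_{g\in V_k}\|T(R-g)\|.
\]
\end{proposition}

\begin{proof}
Let $\lambda=\ln(2/\delta)$. For $C_1$ large enough, we have $\kappa\ge k$ and
$1\le\lambda\le s/2$, and Lemma~\ref{lem:fit} fails with probability at most
$\delta/2$. Write $\mathcal E=\min_{g\in V_k}\|T(R-g)\|$, $r=c-T\hat g$, and
$\gamma=\|c-TR\|$. Rounding preserves zeros, so Lemma~\ref{lem:local} gives
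$\gamma\le n\theta\sqrt{2dL}$, and thus
\begin{equation}\label{eq:round}
3C_0\sqrt{dL}\,\gamma\le1/4.
\end{equation}

On the event of Lemma~\ref{lem:fit}, $\|r\|\le\sqrt3(\mathcal E+\gamma)$.
Subtracting \eqref{eq:expand} for $f=R$ from \eqref{eq:estimate} gives
\[
\widetilde R(q)-R(q)=\big(\ip{A'w_q}{A'r}-\ip{w_q}r\big)+\ip{w_q}{c-TR}.
\]
The vector $r$ is independent of $A'$. By Lemma~\ref{lem:jl}, outside a further
event of probability $\delta/2$,
\[
|\widetilde R(q)-R(q)|
\le C_0\sqrt{3dL\lambda/s}\,(\mathcal E+\gamma)+\sqrt{dL}\,\gamma
\le\xi+\tfrac14,
\qquad \xi=C_0\sqrt{3dL\lambda/s}\;\mathcal E.
\]
If $\xi<1/4$, rounding to the nearest integer recovers $R(q)$ exactly.
Otherwise the error after rounding is at most $\xi+3/4\le4\xi$. The guard's
interval contains $R(q)$, so moving into it cannot increase the error.
\end{proof}

\paragraph{Combining the residuals and the guard.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
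Both $R(q)$ and $\widehat R(q)$ lie in the guard's interval, which proves (i).
Part (ii) follows from Proposition~\ref{prop:oracle} and Lemma~\ref{lem:rank}.

By Lemma~\ref{lem:local}, each entry of $Ac$ or $A'c$ is $\theta/\sqrt s$ times
an integer of size $O(nL/\theta)$, and so takes $O(1)$ words. The matrices have
$s<U$ rows and at most $2dU$ columns, so their seeds take $O(s)$ words. The
exact counts and the guard also take $O(s)$ words.

For the last claim, let $s$ be the smaller of $\lceil2/\eps\rceil$ and a
sufficiently large constant multiple of
$kL+(1+\eta L^2/\eps^2)\ln(1/\delta)$. Apply (i) in the first case and (ii) in
the second.
\end{proof}

\paragraph{A faster variant.}
With a little more space, the fitting step can be dropped. It is enough to
store $c$ in a CountSketch~\cite{ccf}.

\begin{proposition}\label{prop:fast}
Let $X=\{1,\dots,U\}$ and let $V$ be the affine functions. On streams with
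$\Delta_k\le\eta n$, error $\eps n$ with probability $1-\delta$ can be achieved
with $O((k+\eta/\eps^2)L^2\log(1/\delta))$ words and $O(L\log(1/\delta))$
arithmetic operations per update or query.
\end{proposition}

\begin{proof}
Hash the coordinates into $m\ge16d^2kL^2$ buckets with a pairwise independent
function $\pi$. Independently, choose $4$-wise independent signs $\sigma_i$.
Bucket $a$ stores $y_a=\sum_{j:\pi(j)=a}\sigma_jc(j)$, where $c(j)$ is
coordinate $j$ of $c$. With $w=w_q$, estimate $\ip wc$ by
$\sum_iw(i)\sigma_iy_{\pi(i)}$. The error is
\[
\sum_{i\ne j}w(i)\,c(j)\,\sigma_i\sigma_j\,\mathbf 1[\pi(i)=\pi(j)].
\]
Write $c=Tg+r$, with $g$ from Lemma~\ref{lem:rank}. By Lemma~\ref{lem:local},
$Tg$ has at most $2dkL$ nonzero entries. Its contribution to the error is
therefore zero except with probability $dL\cdot2dkL/m\le1/8$. The contribution
of $r$ has second moment at most $2\|w\|^2\|r\|^2/m$, so it exceeds
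$4\|w\|\|r\|/\sqrt m$ in absolute value with probability at most $1/8$.

Add $(\Pi_XR)(q)$ to the estimate. By Lemma~\ref{lem:rank} and
\eqref{eq:round}, with probability at least $3/4$ the result is within
$O(L\sqrt{n\Delta_k/m})+1/4$ of $R(q)$. Rounding to an integer removes the
$1/4$ as before. Choose $m=\Theta((k+\eta/\eps^2)L^2)$ and take the median of
$O(\log(1/\delta))$ independent copies. An update or query touches $O(L)$
coordinates in each copy. (If $m\ge U$, store the dyadic counts exactly
instead.)
\end{proof}

A guard of the same size can be added to this variant, at the cost of the
guard's own running time.

\paragraph{Sampled data.}
When the items are random samples, Proposition~\ref{prop:oracle} gives a
sharper bound. For a distribution function $F$ on $X$, let $\tau_k$ be the
minimum of $\sum_{B}\var_B(F-v_B)$ over partitions into at most $k$ intervals
$B$ and functions $v_B\in V$.

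\begin{corollary}\label{cor:samples}
Let the stream consist of $n$ independent samples from $F$, in an order that
may depend on their values. Let $0<\delta\le1/2$ and
$s\ge C_1(2kL+\ln(2/\delta))$. Then for each $q$, with probability at least
$1-\delta$,
\[
|\widehat R(q)-R(q)|=
O\Big(L\ln(1/\delta)\Big(\frac{n\tau_k}{\sqrt{ks}}+\sqrt{\frac ns}\Big)\Big).
\]
\end{corollary}

\begin{proof}
Take a partition attaining $\tau=\tau_k$. Scan each part $B$ from left to
right, and start a new interval whenever the next point would raise the
variation of $F-v_B$ on the current interval above $\tau/k$. Each cut uses up
more than $\tau/k$ of the total variation, so at most $2k$ intervals result. On
each of them, shift $v_B$ by a constant so that it agrees with $F$ at the first
point. This defines $g\in V_{2k}$ with $|F-g|\le\tau/k$.
Lemma~\ref{lem:energy} with $W=\tau$ gives $\|T(F-g)\|=O(\tau\sqrt{L/k})$.

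Next, $T(R-nF)=\sum_i(Th_{x_i}-\E Th_{x_i})$, where the samples are indexed in
the order drawn. By Lemma~\ref{lem:local},
$\|Th_x\|\le\rho:=d\sqrt{2dL}$. The norm of this sum has mean at most
$\rho\sqrt n$, and it changes by at most $2\rho$ when one sample changes. By
the bounded differences inequality, it is at most
$\rho\sqrt n\,(1+\sqrt{2\ln(2/\delta)})$ with probability at least
$1-\delta/2$. The triangle inequality now bounds $\|T(R-ng)\|$. Apply
Proposition~\ref{prop:oracle} with $2k$ and $\delta/2$.
\end{proof}

For example, let $X\subset[0,1]$, let $V$ be the polynomials of degree less
than $d$, and let $F$ be the restriction of a function with bounded $d$th
derivative. Taylor expansion on $k$ equal subintervals gives
$\tau_k=O(k^{1-d})$. Taking $k=\Theta(s/L)$ shows that
$\widetilde O(\eps^{-1/d}+1/(\eps^2n))$ words suffice. With linear
interpolation, this is $\widetilde O(1/\sqrt\eps)$ once $n\ge\eps^{-3/2}$.

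\section{Lower bound}

In this section $X=\{1,\dots,U\}$, and $V$ contains the affine functions.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le\eps\le1/33$, $0\le\delta\le1/16$, $k\ge3$, and
$U\ge2\lceil1/\eta\rceil$. Suppose that a one-pass algorithm answers each query
to within $\eps n$, with probability at least $1-\delta$, on every stream with
$\Delta_k\le\eta n$. Then it uses
\[
\Omega\Big(\min\Big\{\frac1\eps,\;k+\frac\eta{\eps^2}\ln\frac1\delta\Big\}\Big)
\]
bits on streams of length at most $U$, even if its random bits are stored for
free.
\end{theorem}

The main work is the term $(\eta/\eps^2)\ln(1/\delta)$. The hard stream first
hides one heavy item among many scattered items. It then fills the gaps, so
that the final rank function is nearly linear apart from one jump. The filling
reveals roughly where the jump is, but it comes too late to reveal the exact
position.

We use the conditional information method of Bar-Yossef, Jayram, Kumar, and
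Sivakumar~\cite{bjks}. To capture small $\delta$, we give the heavy item to
only about half of the players, an idea of Kamath, Price, and
Woodruff~\cite{kpw}. The set disjointness bounds in these papers do not apply
directly. Whoever fills the gaps must know all the players' sets, and so
already knows where they intersect. We therefore analyze a different game.

\paragraph{The communication game.}
There are $t$ players and $N$ cells. Player $i$ holds
$Y_i\in\{\bot,0,1\}^N$, with support $O_i=\{j:Y_{ij}\ne\bot\}$.

In the \emph{background distribution}, the cells are independent. Cell $j$ has
a uniformly random owner $D_j\in[t]$. The owner's entry is $\bot$, $0$ or $1$
with probabilities $\frac12,\frac14,\frac14$, and all other entries in that
cell are $\bot$.

In the game, we first draw a background input. Independently, we draw a uniform
cell $J$, a uniform bit $b$, and a uniform subset $G\subseteq[t]$. We then
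overwrite cell $J$, setting $Y_{iJ}=b$ for $i\in G$ and $Y_{iJ}=\bot$
otherwise. Player $i$ computes an $S$-bit message $M_i$ from $Y_i$ and
$M_{i-1}$, where $M_0$ is fixed. Shared randomness is allowed. A referee sees
$J$, $G$, the owners of the other cells, all supports and all messages, and
must guess $b$.

\begin{proposition}\label{prop:game}
The referee errs with probability at least $\frac14\exp(-12St^2/N)$.
\end{proposition}

\paragraph{Analyzing a single player.}
By averaging, we may assume that the players are deterministic. For
distributions $P,Q$, let $\BC(P,Q)=\sum\sqrt{PQ}$. We use the fact that if $Z$
is a uniform bit and $Y$ has law $P_Z$, then the mutual information in bits
satisfies~\cite{bjks}
\begin{equation}\label{eq:hellinger}
I(Z;Y)\ge1-\BC(P_0,P_1).
\end{equation}

Fix a cell $j$, the owners $\omega$ of the other cells, a player $i$, and an
incoming message $\mu$. Draw the player's entries outside cell $j$ from the
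background distribution given $\omega$, and set its entry in cell $j$ to
$y\in\{\bot,0,1\}$. Let $P^y(o,\nu)$ be the probability that
$O_i\setminus\{j\}=o$ and the outgoing message is $\nu$. Define
\begin{gather*}
K^y(\nu)=\sum_oP^y(o,\nu),\qquad K^*=\tfrac12(K^0+K^1),\qquad
H(\nu)=\sum_o\sqrt{P^0(o,\nu)P^1(o,\nu)},\\
\alpha=1-\BC(K^\bot,K^*),\qquad
\beta=1-\BC(P^0,P^1)=1-\sum_\nu H(\nu).
\end{gather*}
Thus $\alpha$ measures what the message reveals about whether cell $j$ is
occupied. The quantity $\beta$ measures what the message and the support
together reveal about the bit in that cell.

Let $\E^\bot_{j,\omega}$ denote expectation over a run in which every player
has $\bot$ in cell $j$ and the other cells follow the background distribution
given $\omega$. In such a run the players' inputs are independent, so the
messages form a Markov chain with transition laws $K^\bot$. Write
$\alpha_i,\beta_i$ for the values of $\alpha,\beta$ for player $i$ at
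$\mu=M_{i-1}$.

\begin{lemma}\label{lem:info}
For every player $i$,
$\ \sum_{j=1}^N\E_\omega\E^\bot_{j,\omega}[\alpha_i+\beta_i]\le2St$.
\end{lemma}

\begin{proof}
Run the protocol on the background distribution, and condition on all owners
and on $M_{i-1}$. Given the owners, $Y_i$ is independent of $M_{i-1}$ and has
independent entries. They remain independent given $O_i$. By the chain rule and
this independence,
\[
S\ge I(O_i;M_i)+I(Y_i;M_i\mid O_i)
\ge\sum_{j:D_j=i}\Big(I(\mathbf 1[j\in O_i];M_i)+I(Y_{ij};M_i\mid O_i)\Big).
\]
Fix $j$ with $D_j=i$. By \eqref{eq:hellinger}, the first term is at least
$\alpha_i$. Given $j\in O_i$, which has probability $1/2$, the entry $Y_{ij}$
is a uniform bit independent of $O_i\setminus\{j\}$. So the second term equals
\[
\tfrac12\,I\big(Y_{ij};\,(O_i\setminus\{j\},M_i)\ \big|\ j\in O_i\big)
\ge\beta_i/2.
\]

Now average over the conditioning. The event $D_j=i$ has probability $1/t$ and
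is independent of $\omega$. On this event all earlier players have $\bot$ in
cell $j$, so given $\omega$ the message $M_{i-1}$ has the same law as under
$\E^\bot_{j,\omega}$. Hence
$S\ge\frac1t\sum_j\E_\omega\E^\bot_{j,\omega}[\alpha_i+\beta_i/2]$.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $j,\omega,i,\mu$. Draw $\nu$ from $K^\bot$, and let
$u=\sqrt{H(\nu)/K^\bot(\nu)}$. Then
\[
\E\ln\frac{1+u^2}2\ge-3(\alpha+\beta).
\]
\end{lemma}

\begin{proof}
By the AM--GM inequality, $H\le K^*$ pointwise. Therefore
$\sum(\sqrt{K^*}-\sqrt H)^2\le\sum(K^*-H)=\beta$. Also
$\sum(\sqrt{K^\bot}-\sqrt{K^*})^2=2\alpha$, so
\[
\Gamma:=\sum_\nu\Big(\sqrt{K^\bot(\nu)}-\sqrt{H(\nu)}\Big)^2\le4\alpha+2\beta.
\]
We have $\E(u-1)^2\le\Gamma$, and expanding $\Gamma$ gives
$\E u=\sum\sqrt{K^\bot H}=1-(\beta+\Gamma)/2$.

The function $\varphi(u)=\ln((1+u^2)/2)$ has $\varphi(1)=0$, $\varphi'(1)=1$,
and $\varphi''(u)=2(1-u^2)/(1+u^2)^2\ge-1/4$. Thus
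$\varphi(u)\ge(u-1)-(u-1)^2/8$, and
\[
\E\varphi(u)\ge-\frac\beta2-\frac{5\Gamma}8
\ge-\frac52\alpha-\frac74\beta.\qedhere
\]
\end{proof}

\paragraph{Combining the players.}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Condition on $J=j$ and on $\omega$. The rest of the referee's view consists of
$G$ and the pairs $(o_i,\mu_i)=(O_i\setminus\{j\},M_i)$. Showing the player and
the incoming message in the notation, its law given $b$ is
\[
Q_b=2^{-t}\prod_{i\in G}P_i^b(o_i,\mu_i\mid\mu_{i-1})
\prod_{i\notin G}P_i^\bot(o_i,\mu_i\mid\mu_{i-1}).
\]
Summing $\sqrt{Q_0Q_1}$ first over $G$ and the sets $o_i$ gives
\[
\BC(Q_0,Q_1)=\sum_{\mu_1,\dots,\mu_t}\prod_{i=1}^t
\frac{K_i^\bot(\mu_i\mid\mu_{i-1})+H_i(\mu_i\mid\mu_{i-1})}2
\ \ge\ \E^\bot_{j,\omega}\prod_{i=1}^t\frac{1+u_i^2}2,
\]
where $u_i^2=H_i(M_i\mid M_{i-1})/K_i^\bot(M_i\mid M_{i-1})$. The inequality
discards the message sequences that have probability zero when cell $j$ is
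empty. By Jensen's inequality and Lemma~\ref{lem:step},
\[
\BC(Q_0,Q_1)\ge
\exp\Big(-3\sum_{i=1}^t\E^\bot_{j,\omega}[\alpha_i+\beta_i]\Big).
\]

Any guess errs with probability at least $\frac12\sum\min(Q_0,Q_1)$, which is
at least $\frac14\BC(Q_0,Q_1)^2$ by the Cauchy--Schwarz inequality. By
Lemma~\ref{lem:info}, the average of
$\sum_i\E^\bot_{j,\omega}[\alpha_i+\beta_i]$ over $j$ and $\omega$ is at most
$2St^2/N$. A second application of Jensen's inequality finishes the proof.
\end{proof}

\paragraph{From the game to rank queries.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm uses $S$ bits. Let $N=\lceil1/\eta\rceil$ and
$t=\lceil32\eps N\rceil$. Since $\eps N\ge1$, we have
$32\le t\le33\eps N\le N$.

Identify cell $j$ with $\{2j-1,2j\}$. Player $i$ inserts $2j-1+Y_{ij}$ for each
$j\in O_i$ and passes on the state of the algorithm. The referee inserts $2j$
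for each cell $j\ne J$ that lies in no support. Now every cell other than $J$
holds exactly one item, and cell $J$ holds $|G|$ copies of $2J-1+b$. To fix the
length, the referee also inserts $z=t+1-|G|$ copies of the item $1$. Then
$n=N+t\le2N\le U$.

We check that every such stream satisfies the hypothesis. For $x<2J-1+b$, the
rank $R(x)$ is within $1/2$ of $z+x/2$. For $2J-1+b\le x\le2N$, it is within
$1/2$ of $z+|G|-1+x/2$. For $x>2N$, it equals $n$. Hence
$\Delta_k\le\Delta_3\le1/2\le\eta n$.

The referee asks for
\[
R(2J-1)=z+J-1+(1-b)|G|.
\]
If $|G|>t/4$, then $|G|>8\eps N>2\eps n$, so an accurate answer determines $b$.
By Hoeffding's inequality, $\Pr[|G|\le t/4]\le e^{-t/8}$. The referee therefore
errs with probability at most $2\delta'$, where
$\delta'=\max\{\delta,e^{-t/8}\}\le1/16$. Proposition~\ref{prop:game} gives
\[
S\ge\frac N{12t^2}\ln\frac1{8\delta'}
\ge\frac N{48t^2}\min\Big\{\ln\frac1\delta,\frac t8\Big\}
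=\Omega\Big(\min\Big\{\frac\eta{\eps^2}\ln\frac1\delta,\ \frac1\eps\Big\}\Big),
\]
where the last step uses $t\le33\eps N$ and $N\le2/\eta$.

For the term $k$, let $m=\min\{k-1,\lfloor1/(3\eps)\rfloor\}$. Given bits
$b_1,\dots,b_m$, insert $2j-1+b_j$ for each $j\le m$. The rank function has at
most $k$ constant pieces, so $\Delta_k=0$. Since $R(2j-1)=j-b_j$ and
$\eps m<1/2$, any chosen bit can be recovered from the state with probability
at least $15/16$. The one-way communication bound for indexing~\cite{knr} gives
$S=\Omega(m)=\Omega(\min\{k,1/\eps\})$. The larger of our two bounds on $S$
proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ams} N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{J. Comput. Syst. Sci.}, 1999.

\bibitem{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication complexity.
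\emph{J. Comput. Syst. Sci.}, 2004.

\bibitem{bddw} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
A simple proof of the restricted isometry property for random matrices.
\emph{Constr. Approx.}, 2008.

\bibitem{bkmns} J.~Bul\'anek, R.~Kumar, R.~Meka, J.~Nelson, and T.~Sarl\'os.
A matrix factorization approach in turnstile streaming.
arXiv:2607.28819, 2026.

\bibitem{ccf} M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 2004.

\bibitem{cgs} G.~Cormode, M.~Garofalakis, and D.~Sacharidis.
Fast approximate wavelet tracking on streams. In \emph{EDBT}, 2006.

\bibitem{cmrv} G.~Cormode, A.~Mishra, J.~Ross, and P.~Vesel\'y.
Theory meets practice at the median: a worst case comparison of relative error
quantile algorithms. In \emph{KDD}, 2021.

\bibitem{cm} G.~Cormode and S.~Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
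\emph{J. Algorithms}, 2005.

\bibitem{cv} G.~Cormode and P.~Vesel\'y.
A tight lower bound for comparison-based quantile summaries.
In \emph{PODS}, 2020.

\bibitem{dunning} T.~Dunning.
The t-digest: Efficient estimates of distributions.
\emph{Software Impacts}, 2021.

\bibitem{pgm} P.~Ferragina and G.~Vinciguerra.
The PGM-index: a fully-dynamic compressed learned index with provable
worst-case bounds. \emph{Proc. VLDB Endow.}, 2020.

\bibitem{ggr} S.~Ganguly, M.~Garofalakis, and R.~Rastogi.
Processing data-stream join aggregates using skimmed sketches.
In \emph{EDBT}, 2004.

\bibitem{ggikms} A.~C. Gilbert, S.~Guha, P.~Indyk, Y.~Kotidis,
S.~Muthukrishnan, and M.~J. Strauss.
Fast, small-space algorithms for approximate histogram maintenance.
In \emph{STOC}, 2002.

\bibitem{gkms} A.~C. Gilbert, Y.~Kotidis, S.~Muthukrishnan, and M.~J. Strauss.
Surfing wavelets on streams: One-pass summaries for approximate aggregate
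queries. In \emph{VLDB}, 2001.

\bibitem{gk} M.~Greenwald and S.~Khanna.
Space-efficient online computation of quantile summaries.
In \emph{SIGMOD}, 2001.

\bibitem{gsw} M.~Gupta, M.~Singhal, and H.~Wu.
Optimal quantile estimation: beyond the comparison model.
In \emph{FOCS}, 2024. arXiv:2404.03847.

\bibitem{kpw} A.~Kamath, E.~Price, and D.~P. Woodruff.
A simple proof of a new set disjointness with applications to data streams.
In \emph{CCC}, 2021. arXiv:2105.11338.

\bibitem{kn} D.~M. Kane and J.~Nelson.
A derandomized sparse Johnson--Lindenstrauss transform. arXiv:1006.3585, 2010.

\bibitem{kll} Z.~Karnin, K.~Lang, and E.~Liberty.
Optimal quantile approximation in streams. In \emph{FOCS}, 2016.

\bibitem{kraska} T.~Kraska, A.~Beutel, E.~H. Chi, J.~Dean, and N.~Polyzotis.
The case for learned index structures. In \emph{SIGMOD}, 2018.

\bibitem{knr} I.~Kremer, N.~Nisan, and D.~Ron.
On randomized one-round communication complexity.
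\emph{Comput. Complexity}, 1999.

\bibitem{spline} A.~{\L}ukasiewicz, J.~T\v{e}tek, and P.~Vesel\'y.
SplineSketch: Even more accurate quantiles with error guarantees.
arXiv:2504.01206, 2025.

\bibitem{source} N.~Schiefer, J.~Y. Chen, P.~Indyk, S.~Narayanan, S.~Silwal,
and T.~Wagner.
Learned interpolation for better streaming quantile approximation with
worst-case guarantees. arXiv:2304.07652, 2023.

\bibitem{wang} L.~Wang, G.~Luo, K.~Yi, and G.~Cormode.
Quantiles over data streams: An experimental study. In \emph{SIGMOD}, 2013.

\end{thebibliography}

\end{document}
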